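# On the Convergence of Smoothing Trajectories for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing methods replace the projection in the equation $x=\Pi(x-g(x))$ by its convolution with a density, and follow the solution $x(\varepsilon)$ as the width $\varepsilon$ of the density tends to zero. We determine when this trajectory always has a limit. We consider symmetric densities with full support and finite mean, and continuous monotone problems with nonempty bounded solution sets. The Gabriel-Moré trajectory converges for all such box-constrained problems without free variables if and only if the tail of the density is regularly varying with index $-\alpha$ for some $1<\alpha<2$. The limit is then an explicit center of the solution set. No strict complementarity, differentiability or error bound is needed. For spherically symmetric densities in dimension at least two, the same criterion holds for problems on all closed convex sets that have an interior point and contain no line. The Chen-Harker-Kanzow-Smale density, which gives the central path, is the boundary case $\alpha=2$. We show that, up to similarity, every Euclidean continuum is the limit set of the central path of a $C^\infty$ convex program. For $C^\infty$ $P_0$ functions, no density in the class guarantees convergence.

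**Key words.** smoothing approximation, variational inequalities, monotone mapping, central path, regular variation, homotopy.

**AMS subject classifications.** 90C33, 65H20, 47H05, 26A12.

**Abbreviated title.** Convergence of Smoothing Trajectories.

## 1 Introduction

Let $K\subset\mathbb R^n$ be closed and convex, and let $g:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem VI$(K,g)$ asks for a point $x\in K$ with

$$(x'-x)^Tg(x)\ge0\qquad\text{for all }x'\in K.$$

Throughout the paper, $K$ has an interior point and contains no line. The main example is a box $[l,u]$ with $l<u$ in which every variable has at least one finite bound. The orthant $K=\mathbb R^n_+$ gives the nonlinear complementarity problem (NCP).

Let $\Pi$ be the Euclidean projection onto $K$. The solutions of VI$(K,g)$ are the zeros of

$$F(x)=x-\Pi(x-g(x)).$$

A smoothing method chooses a random vector $S$ and works with

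$$f(x,\varepsilon)=x-\mathbb E\,\Pi(x-g(x)-\varepsilon S),\qquad\varepsilon>0. \tag{1.1}$$

When the components of $S$ have a common density $\rho$, this is the approximation of Chen and Mangasarian [8] for the NCP and of Gabriel and Moré [12] for boxes. Qi and Sun [19] considered such convolutions for general sets. The zeros $x(\varepsilon)$ of $f(\cdot,\varepsilon)$ form the *smoothing trajectory*.

Chen and Harker [7] studied this trajectory for the NCP, and Chen and Ye [9] studied it for boxes. If $g$ is a $P_0$ function, $\|F\|$ has bounded level sets and $\rho$ has full support, then $x(\varepsilon)$ exists, is unique and approaches the solution set [9]. Chen and Ye also introduced the condition

$$\sup_{t\ge0}\ t\int_t^\infty s\rho(s)\,ds<\infty, \tag{1.2}$$

under which the complementarity gap along the trajectory of a symmetric density is $O(\varepsilon^2)$. Their proof that the iterates converge to a single point uses a nonsingularity assumption that makes this point an isolated solution. This leaves a basic question. When solutions are not isolated, does the trajectory lead to one of them, and how does the answer depend on $\rho$?

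Most is known for the Chen-Harker-Kanzow-Smale (CHKS) density, whose NCP trajectory is the central path. For monotone problems, the central path converges if there is a strictly complementary solution [16] or if $g$ is affine [15]. It also converges for analytic convex programs [18]. However, Gilbert, Gonzaga and Karas [13] constructed a $C^\infty$ convex program whose central path does not converge, and Bolte and Pauwels [4] gave a related example for a Legendre barrier.

For other penalty and barrier trajectories, convergence has been proved for linear programs [1] and for convex programs satisfying a regularity condition [6]. Without such restrictions, one can obtain convergence by adding a Tikhonov term [5, 21], or by using a fixed strictly convex barrier that is finite on the boundary [14]. The last result is the closest in spirit to our convergence theorem. It does not apply to (1.1), because the barrier implicit in (1.1) changes its shape with $\varepsilon$. Recent work on smoothing methods [10] concerns iteration complexity for conic programs.

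We answer the question for all symmetric densities with full support and finite mean. Let $T(t)=\int_t^\infty\rho(s)\,ds$. We say that $T$ is *regularly varying with index $-\alpha$* if $T(\lambda t)/T(t)\to\lambda^{-\alpha}$ as $t\to\infty$ for every $\lambda>0$. For problems with nonempty bounded solution sets, we will prove the following classification.

| Class of problems | Every trajectory converges if and only if |
|---|---|
| Continuous monotone problems on boxes | $T$ is regularly varying with $1<\alpha<2$ |
| Continuous monotone NCPs with a strictly complementary solution | $T$ is regularly varying with $1<\alpha<\infty$ |
| NCPs with $C^\infty$ $P_0$ functions | never |

Thus smoothing alone can make the trajectory converge for every monotone problem in the class. This is incompatible with (1.2): every density satisfying (1.2) fails on some $C^\infty$ convex program in two variables.

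The convergence proof uses only the nonexpansiveness of the reflection $2\Pi-I$ and a simple rigidity property. It therefore applies to general convex sets when $S$ is spherically symmetric. With a heavy tail, rare large values of $S$ have an effect of order $T(1/\varepsilon)$ that selects one solution. For $\alpha<2$, this effect dominates the terms of order $\varepsilon^2$ that can make the trajectory oscillate. We will also show that at $\alpha=2$ the limit set of the central path can be any continuum.

Our results concern convergence only. They give no rate and no complexity bound.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, $t^+=\max(t,0)$ and $t^-=(-t)^+$. The solution set of VI$(K,g)$ is $X^*$. A *continuum* is a nonempty compact connected set. The *limit set* of a trajectory is the set of its accumulation points as $\varepsilon\downarrow0$.

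## 2 Smoothing approximations

We always assume that $S$ has a symmetric density with support $\mathbb R^n$ and that $\kappa:=\mathbb E\|S\|<\infty$. A density $\rho$ on $\mathbb R$ with these properties is called *admissible*. Our assumption on the problem is the following.

**A.** The mapping $g$ is continuous and monotone on $\mathbb R^n$, and $X^*$ is nonempty and bounded.

For a continuous monotone NCP, Assumption A is equivalent to the existence of a point with $x>0$ and $g(x)>0$ [11, Section 2.4].

Define

$$R=2\Pi-I,\qquad R_\varepsilon(z)=\mathbb E\,R(z-\varepsilon S).$$

Both mappings are nonexpansive, and $\|R_\varepsilon(z)-R(z)\|\le\kappa\varepsilon$. With each point $x$ we associate

$$y=g(x),\qquad z=x-y,\qquad w=x+y.$$

A superscript or bar on $x$ carries over to $y,z,w$. Since $\mathbb ES=0$,

$$2f(x,\varepsilon)=w-R_\varepsilon(z),\qquad 2F(x)=w-R(z). \tag{2.1}$$

Monotonicity of $g$ is equivalent to

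$$\|z-z'\|\le\|w-w'\|\qquad\text{for all }x,x'. \tag{2.2}$$

By Minty's theorem [17], if $g$ is continuous and monotone, then $x\mapsto w$ is a homeomorphism of $\mathbb R^n$.

**Lemma 2.1** *Suppose that $R(a+h)-R(b+h)=R(a)-R(b)$ for all $h\in\mathbb R^n$. Then $a=b$. If $K$ is a box, it suffices that the identity holds for $h$ on the coordinate axes.*

**Proof:** Put $d=a-b$ and $v=\Pi(a)-\Pi(b)$. The hypothesis says that $\Pi(\xi+d)=\Pi(\xi)+v$ for all $\xi$. Hence $\Pi(b)+kv\in K$ for every integer $k$. Since $K$ contains no line, $v=0$.

Now take $\xi$ in the interior of $K$. Then $\Pi(\xi+d)=\xi$, so $d$ is normal to $K$ at an interior point, and $d=0$. For a box, apply this argument to each interval $[l_i,u_i]$. ∎

**Proposition 2.1** *Suppose that Assumption A holds.*

*(i) For each $\varepsilon>0$, the mapping $f(\cdot,\varepsilon)$ has at most one zero.*

*(ii) For some $\varepsilon_0>0$, the zero $x(\varepsilon)$ exists and is continuous in $\varepsilon\in(0,\varepsilon_0]$.*

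*(iii) If $\varepsilon_k\to0$ and $f(x^k,\varepsilon_k)\to0$, then $\{x^k\}$ is bounded and its accumulation points belong to $X^*$.*

**Proof:** (i) Let $x,x'$ be zeros and put $V=R(z-\varepsilon S)-R(z'-\varepsilon S)$. By (2.1) and (2.2),

$$\|V\|\le\|z-z'\|\le\|w-w'\|=\|\mathbb EV\|.$$

Thus $V$ is almost surely constant. Since $S$ has full support, Lemma 2.1 gives $z=z'$. Then $w=w'$ and $x=x'$.

(ii), (iii) Regard $N_\varepsilon=2f(x,\varepsilon)$ and $N_0=2F(x)$ as functions of $w$. By (2.1) and (2.2), each is the identity minus a nonexpansive mapping, and hence is monotone.

Fix $x^*\in X^*$. Let $B$ be a closed ball with center $w^*$ and radius $r$ whose interior contains all zeros of $N_0$. For some $c>0$,

$$N_0(w)^T(w-w^*)\ge\tfrac12\|N_0(w)\|^2\ge2c\qquad\text{on }\partial B.$$

For $\varepsilon\le\varepsilon_0:=c/(\kappa r)$, it follows that $N_\varepsilon(w)^T(w-w^*)\ge c$ on $\partial B$. By Brouwer's theorem, $N_\varepsilon$ has a zero in $B$. Uniqueness and compactness make this zero continuous in $\varepsilon$.

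Monotonicity along rays from $w^*$ gives $\|N_\varepsilon(w)\|\ge c/r$ outside $B$. This proves the boundedness in (iii). The last assertion follows from $\|f(x,\varepsilon)-F(x)\|\le\kappa\varepsilon$. ∎

We will use one of the following two assumptions on $S$. In both, $1<\alpha<2$.

**H1.** The set $K$ is a box, and the components of $S$ are independent with an admissible density $\rho$ whose tail $T$ is regularly varying with index $-\alpha$.

**H2.** The vector $S$ is spherically symmetric, and $\mathbb P(\|S\|>t)$ is regularly varying with index $-\alpha$.

For a box, (1.1) depends only on the marginal distributions of $S$, so independence in H1 is no restriction. Put

$$\nu(\varepsilon)=\mathbb P(\|\varepsilon S\|>1),\qquad
\mu_\varepsilon=\frac{\mathbb P(\varepsilon S\in\cdot\,)}{\nu(\varepsilon)},\qquad
\omega(h)=\min(\|h\|^2,\|h\|).$$

The next proposition collects standard facts about regular variation.

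**Proposition 2.2** *[3, 20]. Suppose that H1 or H2 holds, and let $\varepsilon\downarrow0$.*

*(i) $\mathbb P(\|S\|>t)$ is regularly varying with index $-\alpha$. In particular, $\nu(\varepsilon)\to0$ and $\varepsilon^2/\nu(\varepsilon)\to0$.*

*(ii) There is a measure $\mu$ on $\mathbb R^n\setminus\{0\}$ such that $\int\chi\,d\mu_\varepsilon\to\int\chi\,d\mu$ for every continuous $\chi$ with compact support in $\mathbb R^n\setminus\{0\}$. Under H1, $\mu$ is carried by the coordinate axes and has density $c|s|^{-1-\alpha}$ on each. Under H2, it has density $c\|h\|^{-n-\alpha}$. Here $c>0$.*

*(iii) $\int\omega\,d\mu_\varepsilon\to\int\omega\,d\mu<\infty$.*

Part (iii) follows from (ii) and Karamata's theorem. Indeed, for $0<a<1<b$, the contributions of $\|h\|\le a$ and $\|h\|\ge b$ to $\int\omega\,d\mu_\varepsilon$ tend to

$$\frac{\alpha}{2-\alpha}\,a^{2-\alpha}\qquad\text{and}\qquad\frac{\alpha}{\alpha-1}\,b^{1-\alpha}.$$

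Both can be made arbitrarily small because $1<\alpha<2$.

## 3 Convergent trajectories

For $a,b,h\in\mathbb R^n$, define

$$J(h;a,b)=\bigl(R(a+h)+R(a-h)-2R(a)\bigr)^T\bigl(R(a)-R(b)\bigr).$$

The following theorem shows that a heavy tail selects one solution, even when the smooth equations are solved inexactly.

**Theorem 3.1** *Suppose that Assumption A holds, together with H1 or H2. There is exactly one $\bar x\in X^*$ such that, for every $x^*\in X^*$, the function $J(\cdot\,;\bar z,z^*)$ is $\mu$-integrable and*

$$\int J(h;\bar z,z^*)\,d\mu(h)\ge0. \tag{3.1}$$

*Moreover, $x^k\to\bar x$ whenever*

$$\varepsilon_k\to0\qquad\text{and}\qquad\|f(x^k,\varepsilon_k)\|=o(\nu(\varepsilon_k)). \tag{3.2}$$

*In particular, $x(\varepsilon)\to\bar x$ as $\varepsilon\downarrow0$.*

**Proof:** Put

$$\Delta(a,b)=\|a-b\|^2-\|R(a)-R(b)\|^2\ge0.$$

By (2.1) and (2.2),

$$\Delta(z,z')=0\qquad\text{for }x,x'\in X^*. \tag{3.3}$$

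We first bound $J$ from above. Nonexpansiveness gives $\|R(a\pm h)-R(b)\|^2\le\|a-b\pm h\|^2$. Expanding the left side around $R(a)$ and dropping a square, we obtain

$$\|R(a)-R(b)\|^2+2\bigl(R(a\pm h)-R(a)\bigr)^T\bigl(R(a)-R(b)\bigr)\le\|a-b\pm h\|^2.$$

The average of these two inequalities is $J(h;a,b)\le\Delta(a,b)+\|h\|^2$. Also, $J(h;a,b)\le2\|h\|\,\|a-b\|$. Therefore

$$J(h;a,b)-\Delta(a,b)\le\max(1,2\|a-b\|)\,\omega(h). \tag{3.4}$$

Next, let $\{x^k\}$ satisfy (3.2). We show that each of its accumulation points satisfies (3.1). By Proposition 2.1, we may pass to a subsequence with $x^k\to\bar x\in X^*$. Fix $x^*\in X^*$ and put

$$r^k=w^k-R(z^k)=R_{\varepsilon_k}(z^k)-R(z^k)+2f(x^k,\varepsilon_k).$$

Since $w^*=R(z^*)$, inequality (2.2) reads $\|z^k-z^*\|\le\|R(z^k)-R(z^*)+r^k\|$. Hence

$$\Delta(z^k,z^*)\le2(r^k)^T\bigl(R(z^k)-R(z^*)\bigr)+\|r^k\|^2.$$

By the symmetry of $S$,

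$$2\bigl(R_{\varepsilon_k}(z^k)-R(z^k)\bigr)^T\bigl(R(z^k)-R(z^*)\bigr)=\mathbb E\,J(\varepsilon_kS;z^k,z^*).$$

Moreover, $\|r^k\|\le\kappa\varepsilon_k+2\|f(x^k,\varepsilon_k)\|$. Thus $\|r^k\|^2=o(\nu(\varepsilon_k))$ by Proposition 2.2(i). Dividing by $\nu(\varepsilon_k)$ and using (3.2), we get

$$\liminf_{k\to\infty}\int\bigl[J(h;z^k,z^*)-\Delta(z^k,z^*)\bigr]\,d\mu_{\varepsilon_k}(h)\ge0. \tag{3.5}$$

By (3.4), there is a constant $C$ for which all the functions

$$\phi_k(h)=C\omega(h)-J(h;z^k,z^*)+\Delta(z^k,z^*)$$

are nonnegative. By (3.3), they converge locally uniformly to $\phi=C\omega-J(\cdot\,;\bar z,z^*)$. Let $0\le\chi\le1$ be continuous with compact support in $\mathbb R^n\setminus\{0\}$. Proposition 2.2 and (3.5) give

$$\int\chi\phi\,d\mu=\lim_{k\to\infty}\int\chi\phi_k\,d\mu_{\varepsilon_k}
\le\limsup_{k\to\infty}\int\phi_k\,d\mu_{\varepsilon_k}\le C\int\omega\,d\mu.$$

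Letting $\chi$ increase to $1$ yields $\int\phi\,d\mu\le C\int\omega\,d\mu<\infty$. This proves both the integrability and (3.1).

It remains to show that at most one solution has this property. Suppose that $\bar x$ and $\hat x$ both have it, and put

$$V(h)=R(\bar z+h)-R(\hat z+h).$$

By (3.3), $\|V(h)\|\le\|\bar z-\hat z\|=\|V(0)\|$. Consequently,

$$(V(h)-V(0))^TV(0)\le-\tfrac12\|V(h)-V(0)\|^2,$$

and so

$$J(h;\bar z,\hat z)+J(h;\hat z,\bar z)=\bigl(V(h)+V(-h)-2V(0)\bigr)^TV(0)\le-\tfrac12\|V(h)-V(0)\|^2.$$

The left side has a nonnegative integral by (3.1). Thus $V(h)=V(0)$ on the support of $\mu$. Lemma 2.1 gives $\bar z=\hat z$, and hence $\bar x=\Pi(\bar z)=\hat x$.

Sequences satisfying (3.2) exist and are bounded by Proposition 2.1. All their accumulation points coincide, which completes the proof. ∎

For boxes, the limit can be described explicitly. Put $q=2-\alpha\in(0,1)$. For $x\in X^*$, define

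$$\Phi(x)=\sum_{i=1}^n\Bigl[(x_i-l_i+y_i^+)^q+(u_i-x_i+y_i^-)^q-(u_i-l_i+|y_i|)^q\Bigr],$$

where every power containing an infinite bound is omitted. For the NCP this is

$$\Phi(x)=\sum_{i=1}^n\bigl(x_i+g_i(x)\bigr)^{2-\alpha}.$$

An index $i$ is *degenerate* at a solution $x$ if $x_i\in\{l_i,u_i\}$ and $g_i(x)=0$.

**Theorem 3.2** *Under Assumptions A and H1, the limit $\bar x$ is the unique maximizer of $\Phi$ on $X^*$. It is maximally complementary: an index that is degenerate at $\bar x$ is degenerate at every solution.*

**Proof:** At a solution, $(x_i,y_i)$ lies on a nonincreasing polygonal curve with at most three pieces:

$$\{x_i=l_i,\ y_i\ge0\},\qquad\{l_i\le x_i\le u_i,\ y_i=0\},\qquad\{x_i=u_i,\ y_i\le0\}.$$

For two solutions, each product $(x_i-x_i')(y_i-y_i')$ is therefore nonpositive. Their sum is nonnegative, so every product is zero. It follows that either $x_i$ is constant on $X^*$ or $y_i$ vanishes on $X^*$. In both cases, a single piece contains $(x_i,y_i)$ for all solutions.

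Parametrize this piece by $w_i$. The $i$-th summand of $\Phi$ becomes a strictly concave function $\Phi_i(w_i)$. On each piece, differentiation gives

$$\Phi_i'(w_i)=q\bigl(|z_i-l_i|^{1-\alpha}-|z_i-u_i|^{1-\alpha}\bigr)\qquad\text{if }z_i\notin\{l_i,u_i\}.$$

Let $e_i$ be the $i$-th coordinate vector. Since $\operatorname{mid}(l_i,u_i,t)=t+(l_i-t)^+-(t-u_i)^+$,

$$J(se_i;\bar z,z^*)=2\Bigl[\bigl(|s|-|\bar z_i-l_i|\bigr)^+-\bigl(|s|-|\bar z_i-u_i|\bigr)^+\Bigr](\bar w_i-w_i^*).$$

Furthermore,

$$\int_0^\infty(s-a)^+s^{-1-\alpha}\,ds=\frac{a^{1-\alpha}}{\alpha(\alpha-1)}\qquad(a>0),$$

and the integral is infinite for $a=0$. Integrability of $J$ thus forces $w_i^*=\bar w_i$ whenever $\bar z_i\in\{l_i,u_i\}$. This proves maximal complementarity.

Inequality (3.1) now becomes $\sum_i\Phi_i'(\bar w_i)(w_i^*-\bar w_i)\le0$, where the sum is over the nondegenerate indices. Strict concavity gives $\Phi(x^*)<\Phi(\bar x)$ unless $w^*=\bar w$, that is, unless $x^*=\bar x$. ∎

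**Remark 3.1** The tolerance in (3.2) cannot be relaxed to $O(\nu(\varepsilon_k))$. Under H1, take $K=[0,1]$ and $g\equiv0$. Then $f(x,\varepsilon)=O(\nu(\varepsilon))$ for every fixed $x\in(0,1)$.

## 4 Divergent trajectories

We now show that the tail condition is necessary. All counterexamples will be NCPs. Fix an admissible density $\rho$ and put

$$\psi(t)=\int_{-\infty}^\infty(s-t)^+\rho(s)\,ds=\int_t^\infty T(s)\,ds.$$

This is a continuously differentiable, strictly decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and $\psi(-t)=t+\psi(t)$. The trajectory of an NCP satisfies

$$y_i=\varepsilon\psi(z_i/\varepsilon)>0,\qquad x_i=\varepsilon\psi(-z_i/\varepsilon)>0. \tag{4.1}$$

We say that $\psi$ has *exponent* $p\in[0,\infty]$ if

$$\psi(\lambda t)/\psi(t)\to\lambda^{-p}\qquad\text{as }t\to\infty,\quad\text{for every }\lambda>1,$$

where $\lambda^{-\infty}=0$. For $0<p<\infty$, this holds if and only if $T$ is regularly varying with index $-(p+1)$. One direction is Karamata's theorem [3]. For the other, the inequalities

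$$(\lambda-1)tT(\lambda t)\le\psi(t)-\psi(\lambda t)\le(\lambda-1)tT(t)$$

give $tT(t)/\psi(t)\to p$ on letting $t\to\infty$ and then $\lambda\downarrow1$.

Suppose that Assumption A holds, and let $x=x(\varepsilon)$ and $x^*\in X^*$. Monotonicity gives

$$x^Ty\ge y^Tx^*+x^Ty^*\ge\sum_i w_i^*\min(x_i,y_i).$$

By (4.1), $\min(x_i,y_i)=\varepsilon\psi(|z_i|/\varepsilon)$. Therefore

$$\sum_{i=1}^n\psi(|z_i|/\varepsilon)\bigl(\max(x_i,y_i)-w_i^*\bigr)\ge0. \tag{4.2}$$

Along a subsequence converging to a point $\bar x$ of the limit set, both $|z_i|$ and $\max(x_i,y_i)$ tend to $\bar w_i$.

A solution $x^*$ is *strictly complementary* if $w^*>0$. The next lemma adapts the classical argument for the central path [16].

**Lemma 4.1** *Let $\psi$ have exponent $p\in(0,\infty)$. Suppose that an NCP satisfies Assumption A and has a strictly complementary solution. Then its trajectory converges to a point $\bar x$ with $\bar w>0$ and*

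$$\sum_{i=1}^n\bar w_i^{-p}(\bar w_i-w_i^*)\ge0\qquad\text{for all }x^*\in X^*. \tag{4.3}$$

**Proof:** Pass to a convergent subsequence and divide (4.2) by $\psi(1/\varepsilon)$. Since $\psi$ is decreasing, the $i$-th weight tends to $\bar w_i^{-p}$ if $\bar w_i>0$, and to infinity otherwise.

If some $\bar w_i$ were zero, a choice of $x^*$ with $w^*>0$ would make the sum tend to $-\infty$. Hence $\bar w>0$, and (4.3) follows. For two accumulation points $\bar x,\hat x$, adding the corresponding inequalities gives

$$\sum_i(\bar w_i^{-p}-\hat w_i^{-p})(\bar w_i-\hat w_i)\ge0.$$

Thus $\bar w=\hat w$ and $\bar x=\hat x$. ∎

**Lemma 4.2** *Suppose that, for every $c>1$, the trajectory converges for the NCP in $\mathbb R^2$ whose mapping is the gradient of $\frac12(x_1+cx_2-1)^2$. Then $\psi$ has an exponent $p\in[0,\infty]$.*

**Proof:** Let $U=\psi^{-1}$. On the trajectory, $y=\varepsilon s\,(1,c)^T$ for a positive continuous function $s=s(\varepsilon)$. By (4.1),

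$$z_1=\varepsilon U(s)>z_2=\varepsilon U(cs).$$

The limit satisfies $\bar x_1+c\bar x_2=1$ and $\bar z=\bar x$, so $\bar x_1>0$. Hence $s(\varepsilon)\to0$. Since $s$ is continuous, the limit

$$\Lambda(c)=\lim_{s\downarrow0}U(cs)/U(s)=\bar x_2/\bar x_1\in[0,1]$$

exists. The function $\Lambda$ is nonincreasing, and $\Lambda(cc')=\Lambda(c)\Lambda(c')$. Therefore $\Lambda(c)=c^{-\beta}$ for some $\beta\in[0,\infty]$.

Let $\lambda,c>1$ and put $s=\psi(\lambda t)$. The inequality $\psi(t)\ge c\psi(\lambda t)$ is equivalent to $U(cs)/U(s)\ge1/\lambda$. For large $t$, it holds if $c^{-\beta}>1/\lambda$ and fails if $c^{-\beta}<1/\lambda$. Thus $\psi$ has exponent $p=1/\beta$. ∎

The remaining examples use the function

$$\eta(t)=t^2e^{-1/t}\quad(t>0),\qquad\eta(t)=0\quad(t\le0),$$

which is nondecreasing, convex and $C^\infty$. The idea of making a path oscillate by tilting successive level sets in opposite directions appears in [13].

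**Lemma 4.3** *Let $\psi$ have exponent $p$, where $p=0$ or $1\le p\le\infty$. There is a $C^\infty$ convex function $\theta$ on $\mathbb R^2$ such that the NCP with $g=\nabla\theta$ satisfies Assumption A and its trajectory does not converge. If $p=0$ or $p=\infty$, all its solutions can be taken strictly complementary.*

**Proof:** Define

$$b(t)=\begin{cases}3-t,&p=0,\\0,&1\le p<\infty,\\1/4,&p=\infty,\end{cases}
\qquad
a_k(t)=\begin{cases}t,&k\text{ even},\\3-t,&k\text{ odd}.\end{cases}$$

For $k\ge1$, let $\delta_k=4^{-k}$ and

$$C_k=\{x:\ 1\le x_1\le2,\quad b(x_1)\le x_2\le b(x_1)+\delta_ka_k(x_1)\}.$$

These sets lie in $\mathbb R^2_+$ and decrease to a segment. Write the four inequalities defining $C_k$ as $\ell(x)\le0$, and let $\theta_k$ be the sum of the four functions $\eta(\ell(x))$. For any $c_1,\dots,c_m>0$, the NCP with

$$g^m=\sum_{k=1}^mc_k\nabla\theta_k$$

has solution set $C_m$, and $g^m$ vanishes there. We claim that every point $\bar x$ in the limit set of its trajectory satisfies

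$$\bar x_1=2\quad\text{if }m\text{ is even},\qquad\bar x_1\le3/2\quad\text{if }m\text{ is odd}. \tag{4.4}$$

*Case 1: $p=0$.* All points of $C_m$ are positive, so the ratio of the two weights in (4.2) tends to $1$. Thus $\bar x$ maximizes $x_1+x_2$ on $C_m$, which gives (4.4).

*Case 2: $p=\infty$.* We have $0<x_2<x_1$ on $C_m$, so the ratio of the first weight to the second tends to $0$. Thus $\bar x$ maximizes $x_2$ on $C_m$, which again gives (4.4).

*Case 3: $1\le p<\infty$.* Lemma 4.1 applies. If $m$ is even, the solution $x^*=(2,2\delta_m)^T$ dominates every point of $C_m$. Hence (4.3) gives $\bar x=x^*$. If $m$ is odd, use $x^*=(1,2\delta_m)^T$ and $\bar x_2\le\delta_m(3-\bar x_1)$ in (4.3). We obtain

$$(\bar x_1-1)\bigl(\bar x_1^{-p}-\delta_m^{1-p}(3-\bar x_1)^{-p}\bigr)\ge0.$$

Since $\delta_m^{1-p}\ge1$, this fails for $\bar x_1>3/2$. The claim is proved.

We now choose the coefficients inductively, starting with $c_1=1$. Given $c_1,\dots,c_m$, choose $\varepsilon_m\le1/m$ so that the corresponding trajectory point $x^m$ for $g^m$ is within $1/10$ of a point of $C_m$ satisfying (4.4).

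At this unique zero, the Jacobian of $f(\cdot,\varepsilon_m)$ is $I-D+D(g^m)'(x^m)$, where $D$ is diagonal with entries in $(0,1)$. It is nonsingular because $(g^m)'(x^m)$ is positive semidefinite. By the stability of the Brouwer degree, there is $\tau_m>0$ with the following property. If a continuous mapping $g$ differs from $g^m$ by at most $\tau_m$ on $\{\|x\|\le5\}$, then its smooth equation at $\varepsilon_m$ has a zero within $1/10$ of $x^m$.

Choose $c_{m+1}>0$ so small that $c_{m+1}\theta_{m+1}$ and its derivatives up to order $m+1$ have norm at most

$$2^{-m-1}\min(1,\tau_1,\dots,\tau_m)\qquad\text{on }\{\|x\|\le m+5\}.$$

Then $\theta=\sum_kc_k\theta_k$ is convex and $C^\infty$, and its NCP has solution set $\bigcap_kC_k$. By Proposition 2.1(i), its trajectory satisfies $x_1(\varepsilon_m)\ge1.8$ for even $m$ and $x_1(\varepsilon_m)\le1.7$ for odd $m$. For $p=0$ and $p=\infty$, all solutions are positive. ∎

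We can now state the classification.

**Theorem 4.1** *For an admissible density $\rho$, the following statements are equivalent.*

*(i) The Gabriel-Moré trajectory converges for every box-constrained problem without free variables that satisfies Assumption A.*

*(ii) The trajectory converges for every NCP in $\mathbb R^2$ that satisfies Assumption A and whose mapping is the gradient of a $C^\infty$ convex function.*

*(iii) The tail $T$ is regularly varying with index $-\alpha$ for some $1<\alpha<2$.*

*In particular, (i) and (ii) fail for every admissible density satisfying (1.2).*

**Proof:** Theorem 3.1 shows that (iii) implies (i), and (i) contains (ii). If (ii) holds, then $\psi$ has an exponent $p$ by Lemma 4.2, and $0<p<1$ by Lemma 4.3. This is (iii) with $\alpha=p+1$.

Finally, (1.2) implies that $t^2T(t)$ is bounded for $t\ge0$, whereas (iii) implies that it tends to infinity. ∎

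**Theorem 4.2** *Let $\rho$ be admissible. The trajectory converges for every NCP that satisfies Assumption A and has a strictly complementary solution if and only if $T$ is regularly varying with index $-\alpha$ for some $1<\alpha<\infty$.*

**Proof:** Sufficiency is Lemma 4.1. The problems in Lemma 4.2 have strictly complementary solutions, and so do those in Lemma 4.3 for $p=0$ and $p=\infty$. This proves necessity. ∎

**Corollary 4.1** *Let $n\ge2$ and let $S$ be spherically symmetric, with the standing properties of Section 2. The trajectory converges for all $K$ and $g$ satisfying our standing assumption on $K$ and Assumption A if and only if H2 holds.*

**Proof:** Sufficiency is Theorem 3.1. For necessity, take $K=\mathbb R^n_+$, and extend any two-dimensional example by $g_i(x)=x_i-1$ for $i>2$. By Theorem 4.1, the tail of $S_1$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. Spherical symmetry gives

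$$\mathbb P(a^TS>t)/\mathbb P(S_1>t)\to\|a\|^\alpha\qquad(a\ne0).$$

By [2, Theorem 1.1], if these limits exist for all $a\ne0$, with a regularly varying denominator of noninteger index, then $S$ is regularly varying with the same index. In particular, so is the tail of $\|S\|$. ∎

For the CHKS density, (4.1) becomes $x_ig_i(x)=\varepsilon^2$ with $x>0$. The limit set of any bounded continuous trajectory is a continuum. The next theorem shows that the central path obeys no further restriction on the shape of this set.

We will use the following consequence of connectedness. Every continuum $C$ contains a sequence $\{\xi^k\}$ such that

$$\|\xi^{k+1}-\xi^k\|\to0\quad\text{and every point of }C\text{ is an accumulation point of }\{\xi^k\}. \tag{4.5}$$

To obtain it, join the points of successively finer finite nets by chains in $C$ with successively shorter steps.

**Theorem 4.3** *Every continuum in $\mathbb R^{m-1}$ is similar to the limit set of the central path of an NCP in $\mathbb R^{m+1}$ that satisfies Assumption A and whose mapping is the gradient of a $C^\infty$ convex function.*

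**Proof:** After a similarity, the continuum $C$ lies in

$$\{\xi\in\mathbb R^m:\ e^T\xi=1,\quad\xi_i>1/(m+1)\text{ for all }i\}.$$

For $\xi\in C$, define $a_i(\xi)=m+1-1/\xi_i$. These numbers are bounded above and away from zero, and $a(\xi)^T\xi=1$. Take $\{\xi^k\}$ as in (4.5) and put $a^k=a(\xi^k)$. Define $\delta_1=1$ and

$$\delta_{k+1}=\delta_k\,\frac{k}{k+1}\,\min\Bigl(1,\ \min_i\frac{a_i^k}{a_i^{k+1}}\Bigr).$$

Then $\delta_k\to0$, $\delta_{k+1}/\delta_k\to1$, and

$$\gamma_k:=\min_i(\delta_ka_i^k-\delta_{k+1}a_i^{k+1})>0.$$

For $(x,t)\in\mathbb R^m\times\mathbb R$, set

$$\theta(x,t)=\eta(e^Tx-1)+\sum_{k\ge1}c_k\,\eta(t-\delta_kx^Ta^k).$$

Choose the positive coefficients to decrease so fast that $\theta$ is $C^\infty$ and

$$\sum_{j\ge k+2}c_j=o\bigl(c_{k+1}\eta'(\gamma_k)\bigr). \tag{4.6}$$

The function $\theta$ is convex. The solution set of its NCP is $\{(x,0):x\ge0,\ e^Tx\le1\}$.

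Put $\lambda_0=\eta'(e^Tx-1)$ and $\lambda_j=c_j\eta'(t-\delta_jx^Ta^j)$ for $j\ge1$. The central path satisfies

$$\frac{\varepsilon^2}{t}=\sum_{j\ge1}\lambda_j,\qquad
\frac{\varepsilon^2}{x_i}=\lambda_0-\sum_{j\ge1}\lambda_j\delta_ja_i^j. \tag{4.7}$$

Thus $\lambda_0>0$ and $e^Tx>1$. By Proposition 2.1, $e^Tx\to1$ and $t\to0$.

Let $k=k(\varepsilon)$ be the first index with $t>\delta_kx^Ta^k$. Then $k\to\infty$. Since $t\le\delta_{k-1}x^Ta^{k-1}$, we have $t/(\delta_kx^Ta^k)\to1$. For small $\varepsilon$,

$$\lambda_j=0\quad(1\le j<k),\qquad
\lambda_{k+1}\ge c_{k+1}\eta'(\gamma_k),\qquad
\lambda_j\le c_j\eta'(1)\quad(j\ge k+2).$$

By (4.6), the indices $k$ and $k+1$ carry all but a vanishing fraction of $\sum_{j\ge1}\lambda_j$. Hence

$$\sum_{j\ge1}\lambda_j\delta_ja^j=\frac{\varepsilon^2\delta_k}{t}\,\bigl(a^k+o(1)\bigr).$$

Substitution in (4.7) gives

$$\frac{\lambda_0}{\varepsilon^2}\,x_i=1+\frac{a_i^kx_i}{x^Ta^k}+o(1).$$

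Summing over $i$ shows that $\lambda_0/\varepsilon^2\to m+1$.

Consider a subsequence on which $x\to\bar x$ and $\xi^k\to\xi$. The last displayed equation shows that $\bar x$ is positive and is a stationary point of the strictly concave function

$$\sum_i\log x_i+\log\bigl(x^Ta(\xi)\bigr)-(m+1)e^Tx.$$

The point $\xi$ is also stationary, so $\bar x=\xi$. Therefore $x(\varepsilon)-\xi^{k(\varepsilon)}\to0$.

Finally, by continuity, for every large $j$ there is a parameter $\varepsilon_j$ at which $t=\delta_{j-1}x^Ta^{j-1}$. Then $k(\varepsilon_j)=j$ and $\varepsilon_j\to0$. By (4.5), the limit set is $C\times\{0\}$. ∎

Recall that $g$ is a $P_0$ function if, for any $x\ne x'$, some index $i$ satisfies $x_i\ne x_i'$ and $(x_i-x_i')(g_i(x)-g_i(x'))\ge0$. The next result shows that this property cannot replace monotonicity in Theorem 3.1.

**Theorem 4.4** *Let $C\subset[1,2]^m$ be a continuum. There is a $C^\infty$ $P_0$ function on $\mathbb R^{m+1}$ whose NCP has bounded level sets of $\|F\|$ and whose trajectory has limit set $\{0\}\times C$ for every admissible density.*

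**Proof:** Interpolate the sequence (4.5) using integer translates of a smooth partition of unity. This gives a curve $\gamma:\mathbb R\to[1,2]^m$ whose derivatives of each order are bounded and whose set of accumulation points at $+\infty$ is $C$. For $(t,v)\in\mathbb R\times\mathbb R^m$, define

$$g_0(t,v)=\eta(t)^2,\qquad
g_i(t,v)=\eta(t)\bigl(v_i-\gamma_i(1/t)\bigr)+\eta(v_i-3),\quad i=1,\dots,m,$$

where the product is zero for $t\le0$.

This mapping is $C^\infty$. It is a $P_0$ function: use index $0$ if the two values of $t$ differ, and any differing coordinate otherwise. If $\|F\|$ is bounded, then $F_0=\min(t,g_0)$ bounds $t$, and $F_i=\min(v_i,g_i)$ then bounds $v_i$.

By [9, Theorem 2.2], the $P_0$ property, bounded level sets and full support imply that the trajectory exists and is unique. It is therefore continuous, and its accumulation points solve the NCP. In particular, $t(\varepsilon)>0$ and $t(\varepsilon)\to0$.

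By (4.1), $g_i>0$ on the trajectory. This forces $v_i>\gamma_i(1/t)\ge1$. The same equations show that a larger component of the trajectory has a smaller component of $g$. Once $t<1$, we thus have $g_i<g_0$, and so

$$0<v_i-\gamma_i(1/t)<\eta(t).$$

The assertion follows. ∎

## 5 Algorithm and convergence

Theorem 3.1 allows the trajectory to be followed inexactly. We illustrate this with a plain homotopy-smoothing method for boxes. Let $f_x'$ denote the Jacobian of $f$ with respect to $x$.

**Algorithm 5.1** *Choose a density satisfying H1, a point $x^0\in\mathbb R^n$ and a number $\sigma\in(0,1/2)$. For $k\ge1$:*

1. *Set $\varepsilon_k=2^{-k}$ and $x=x^{k-1}$.*

2. *If $\|f(x,\varepsilon_k)\|\le\varepsilon_k^2$, set $x^k=x$ and pass to the next $k$.*

3. *Solve $f_x'(x,\varepsilon_k)d=-f(x,\varepsilon_k)$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\|f(x+td,\varepsilon_k)\|^2\le(1-2\sigma t)\|f(x,\varepsilon_k)\|^2.$$
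*Replace $x$ by $x+td$ and return to Step 2.*

**Theorem 5.1** *Let $K$ be a box without free variables. Suppose that $g$ is continuously differentiable and monotone on $\mathbb R^n$, and that all level sets of $\|F\|$ are bounded. For every starting point, Algorithm 5.1 is well defined, and the whole sequence $\{x^k\}$ converges to the unique maximizer of $\Phi$ on $X^*$.*

**Proof:** By [12], $f(\cdot,\varepsilon)$ is continuously differentiable and $f_x'=I-D+Dg'(x)$, where $D$ is diagonal with entries in $(0,1)$. The matrix $D^{-1}-I+g'(x)$ has positive definite symmetric part, so $f_x'$ is nonsingular.

Fix $k$. Since $\|f-F\|\le\kappa\varepsilon_k$, the inner iterates remain in a compact set, on which $d$ is bounded. The directional derivative of $\|f\|^2$ along $d$ is $-2\|f\|^2$. By uniform continuity of the gradient on compact sets, the accepted step lengths are bounded away from zero while $\|f\|>\varepsilon_k^2$. Thus the inner loop is finite.

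It follows that $F(x^k)\to0$, so $X^*$ is nonempty and bounded. Since $\varepsilon_k^2=o(\nu(\varepsilon_k))$, Theorems 3.1 and 3.2 apply. ∎

## 6 Examples

We apply the results to the three densities tested in [9], and give a density for which convergence is guaranteed.

**Neural networks density.** Here $T(t)=1/(1+e^t)$, and $\psi$ has exponent $\infty$. By Lemma 4.3, the trajectory can diverge for a $C^\infty$ convex program in two variables, even when every solution is strictly complementary.

**CHKS density.** Here $\rho(s)=2(s^2+4)^{-3/2}$ and $T(t)\sim t^{-2}$. Under Assumption A, the NCP trajectory converges if a strictly complementary solution exists. Otherwise its limit set can have the shape of any continuum.

**Uniform density.** This density does not have full support, and the trajectory need not be unique. If $K=[0,1]$ and $g\equiv0$, every point of $[\varepsilon/2,1-\varepsilon/2]$ solves the smooth equation.

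**A density with a heavy tail.** For $1<\alpha<2$, let

$$\rho(s)=\frac{\alpha-1}{2}\,|s|^{\alpha-2}\bigl(1+|s|^\alpha\bigr)^{1/\alpha-2}.$$

This is half the second derivative of $(1+|s|^\alpha)^{1/\alpha}$. It is admissible and satisfies H1. For finite bounds and $z=x-g(x)$, it gives

$$f_i(x,\varepsilon)=x_i-\frac12\Bigl(l_i+u_i+\bigl(|z_i-l_i|^\alpha+\varepsilon^\alpha\bigr)^{1/\alpha}-\bigl(|z_i-u_i|^\alpha+\varepsilon^\alpha\bigr)^{1/\alpha}\Bigr).$$

For the NCP, the trajectory consists of the points with $x>0$, $g(x)>0$ and

$$\bigl(x_i+g_i(x)\bigr)^\alpha-\bigl|x_i-g_i(x)\bigr|^\alpha=\varepsilon^\alpha,\qquad i=1,\dots,n.$$

At $\alpha=2$, these are the central path equations $4x_ig_i(x)=\varepsilon^2$. For every $1<\alpha<2$, their solution converges under Assumption A to the unique maximizer of $\sum_i(x_i+g_i(x))^{2-\alpha}$ on the solution set.
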